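# When Is One No-Swap-Regret Firm Enough? A Sharp Threshold for the Bertrand Paradox

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the discrete Bertrand game in which the lowest-cost firm has no swap regret and its rivals only have no external regret. Maiti, Liu, Jamieson and Ratliff (2026) found one pair of unequal costs at which such learners sustain high prices. We ask which markets allow this, and find a sharp threshold for every non-increasing demand function, number of firms and profile of rival costs.

Let $V(p)$ be the lowest-cost firm's monopoly profit under the price cap $p$, order the costs as $c_1<c_2\le\dots\le c_n$, and put $c_{n+1}=1$. For $n\ge3$ and fine price grids, high prices can be sustained if $V(c_{m+2})>e^mV(c_2)$ for some $m\ge1$. If all these inequalities are reversed, no equilibrium has any sale above $c_2$. Duopoly has a different threshold, which under constant demand is a cost gap of about $19.98\%$ of the monopoly margin. As a result, the entry of a firm that never sells can make high prices sustainable.

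## 1 Introduction

In Bertrand's model of price competition, the cheapest firm serves the whole market at a price no higher than the second-lowest cost. Whether learning algorithms reproduce this outcome depends on their guarantees. No-swap-regret learners approach the set of correlated equilibria, where prices are competitive (Jann and Schottmüller, 2015; Feldman et al., 2016). No-external-regret learners approach the larger set of coarse correlated equilibria, where prices can be high (Nadav and Piliouras, 2010). Hartline et al. (2024) have proposed that regulators audit pricing algorithms for swap regret.

Maiti et al. (2026) examined markets in which the two kinds of learner meet. With equal costs, they showed that two no-swap-regret firms force low prices and that one need not. With unequal costs, they gave a duopoly in which one is again not enough. That example has constant demand and a cost gap of about $1.3\times10^{-6}$.

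The example suggests that a single firm can never discipline the market. It says nothing, however, about a firm with a substantial cost advantage. This leads to our question:

> *In which Bertrand markets does one no-swap-regret firm force competitive prices on rivals that only have no external regret?*

### 1.1 Problem Setting

We use the model of Maiti et al. (2026). Let $h=1/k$ and $\mathcal P=\{h,2h,\dots,1\}$. Demand is a non-increasing function $f:\mathcal P\to[0,1]$. Player $i\in[n]$ has cost $c_i\in\mathcal P\cup\{0\}$ and posts a price $x_i\in\mathcal P$. Put $\pi_i(p)=(p-c_i)f(p)$. The *transaction price* is $Z=\min_i x_i$. A player posting $Z$ has utility $u_i$ equal to $\pi_i(Z)$ divided by the number of such players. All others get zero.

We assume $c_1<c_2\le\dots\le c_n$, and set $\gamma=c_2-c_1$ and $c_{n+1}=1$. Player 1 is the *leader* and the others are *rivals*.

**Equilibria.** A distribution on $\mathcal P^n$ is a *$\xi$-equilibrium* if both of the following hold:

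- The leader gains at most $\xi$ in expectation from any deviation map $\mathcal P\to\mathcal P$.
- Each rival gains at most $\xi$ in expectation from any constant deviation map.

An *equilibrium* is a $0$-equilibrium. This is a $\Phi$-correlated equilibrium in the sense of Maiti et al. We write $U_i=\mathbb E[u_i]$. The *top price* is the largest value that $Z$ takes with positive probability.

If the leader's swap regret and the rivals' external regrets over $T$ rounds are at most $\xi T$, then the empirical distribution of play is a $\xi$-equilibrium. Conversely, every equilibrium is approached by some learners with these guarantees. They follow a common schedule and revert to standard algorithms if anyone leaves it. See Brown et al. (2023) and Maiti et al. (2026, Appendix C.1), whose two-player argument applies unchanged to $n$ players.

**Profit levels.** Define
$$V(p)=\max\Big\{0,\ \max_{q\le p}\pi_1(q)\Big\},\qquad V^*=V(1),\qquad L=\ln\frac{V^*}{V(c_2)} .$$
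Thus $V^*$ is the leader's monopoly profit and $V(c_2)$ is its classical Bertrand profit. We assume $V(c_2)>0$, since otherwise nobody can make a profit.

For $0<v\le V^*$, let $\psi(v)$ be the lowest price with $\pi_1\ge v$. Set $\psi(v)=\infty$ for $v>V^*$. Then
$$\psi(v)\le p\iff v\le V(p).$$
The finite values of $\psi$ are called *record prices*. A record price $p$ satisfies $\pi_1(p)=V(p)$.

For a rival $j$, let $\rho_j(p)=(p-c_j)/(p-c_1)$ if $p>c_j$, and $\rho_j(p)=0$ otherwise. This function is non-decreasing and at most $1$, and $\rho_j\pi_1$ is the positive part of $\pi_j$.

All grid errors are expressed through
$$\varepsilon=\frac1{k\gamma},\qquad \eta=(n+\ln k)\,\varepsilon .$$
For fixed $n$ and $\gamma$, both vanish as $k\to\infty$, whatever the demand function.

### 1.2 Our contributions

Theorem 2.1 gives the threshold for three or more firms. On one side, every equilibrium has $Z\le c_2$ with probability one. On the other, some equilibrium has a constant markup over $c_2$ with constant probability. Theorem 2.2 also determines the possible top prices and the leader's largest utility at each of them, up to grid errors.

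Theorem 2.3 gives the duopoly threshold for arbitrary demand, and Corollary 2.4 evaluates it for constant demand. One sufficient condition covers all markets: **on fine grids, one no-swap-regret leader is enough whenever its Bertrand profit exceeds $1/e$ of its monopoly profit.**

Theorem 2.5 extends the competitive conclusion to positive regret, with constants independent of $k$. Theorem 2.6 shows that the identity of the firm matters. When the three lowest costs are distinct, imposing no swap regret on everyone except the leader does not force competitive prices.

### 1.3 Related Works

The closest work is Maiti et al. (2026). Their Theorem 2.7 shows that the high-cost duopolist earns zero when both firms have no swap regret. We determine when the assumption on that firm can be weakened to no external regret. Their Theorem 2.8 is the example described above, stated for both assignments of the two guarantees. Our Theorems 2.3 and 2.6 treat these assignments for general costs and demand, and show that only one of them has a threshold.

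Under constant demand the game is a first-price auction. Feldman et al. (2016) give tight revenue bounds for its coarse correlated equilibria. They also show that revenue approaches the second-highest value as the highest value tends to infinity. With one no-swap-regret player, we obtain an exact conclusion at a finite gap. Ipsen and Skoulakis (2026), Chemla (2026) and Agrawal (2026) bound the revenue of approximate correlated equilibria. Their bounds use swap deviations of at least two bidders.

We borrow several devices. The price-cap deviation is the bid-floor deviation of Feldman et al., also used by Chemla and by Agrawal. Weighting it by a ratio of margins appears in Agrawal's Theorem 5. Envelopes of equal-revenue distributions appear in Feldman et al. The distributions that our leader faces are modeled on the extremal market segments of Bergemann et al. (2015).

Brown et al. (2023) study equilibria with different regret constraints for different players. Arunachaleswaran et al. (2025) obtain high prices when a no-swap-regret seller faces an unconstrained optimizer. Collina et al. (2025) discuss which sellers to audit in a repeated game with equal costs.

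## 2 Results

Complete proofs are in Appendix A.

### 2.1 Three or more firms

The threshold is governed by the number
$$\Lambda=\max_{1\le m\le n-1}\left[\ln\frac{V(c_{m+2})}{V(c_2)}-m\right].$$
For $\kappa>0$, put $\delta=\big((1-e^{-\kappa})e^{-1-\eta}\big)^{n-1}$.

**Theorem 2.1.** *Let $f$ be any non-increasing demand function.*

*(a) If $n\ge2$ and $\Lambda<-n\eta$, then in every equilibrium $Z\le c_2$ with probability one and every rival earns zero.*

*(b) If $n\ge3$ and $\Lambda\ge n(\eta+\kappa)$ with $\kappa>0$, then some equilibrium has $U_1,U_2\ge\delta\gamma V^*$ and*
$$\Pr[Z\ge c_2+(e-1)\gamma]\ge\delta .$$

In other words, with at least three firms and a fine grid, the sign of $\Lambda$ decides whether one no-swap-regret leader is enough. Since $\Lambda\le L-1$, part (a) gives the $1/e$ rule of Section 1.2.

The theorem follows from a description of the possible top prices. For $t>c_2$, let $m(t)$ be the number of rivals with cost below $t$, and define
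$$s_\ell(t)=\min_{2\le j\le m(t)+1}\left[\ln\frac{V(t)}{V(c_j)}-\ell\,\big(m(t)+2-j\big)\right].$$
To interpret this, view rival $j$ as a job of length $\ell$ that reaches a single server at time $\ln V(c_j)$. Then $s_\ell(t)\ge0$ says that the jobs of all rivals with cost below $t$ can be finished by time $\ln V(t)$.

**Theorem 2.2.** *Let $t>c_2$ and $m=m(t)$.*

*(a) If $n\ge2$ and $t$ is the top price of an equilibrium, then $\pi_1(t)=V(t)$,*
$$s_{1-\eta}(t)\ge0,\qquad\text{and}\qquad U_1\le e^{-(1-\eta)m}V(t).$$

*(b) Suppose $n\ge3$, $t<1$ is a record price, and $s_{1+\eta}(t)\ge\kappa>0$. Then some equilibrium has top price $t$ and $U_1=e^{-(1+\eta)m}V(t)$. In it, $\Pr[Z=t]\ge\delta$, each rival with cost below $t$ earns at least $\delta V(t)$, and the remaining rivals never sell.*

In other words, each rival that could profitably sell uses up one factor of $e$ in the leader's profit. That factor must come from prices above the rival's own cost.

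*Proof Sketch.* The leader can cap its price at any level. It therefore concedes sales only as fast as its own profit grows with the price. The rivals' sales near profit level $v$ are limited, cumulatively from the top, by $\Pr[Z\ge\psi(v)]\,dv/v$.

A rival that always posts just below $\psi(v)$ sells with probability at least $\Pr[Z\ge\psi(v)]$. To match this deviation, it must receive the conceded sales over a set of levels of $dv/v$-measure about one. Summing over rivals gives (a).

For (b), we give the rivals consecutive intervals of levels in order of cost. We then choose the leader's price distribution so that each rival's best fixed price lies, up to grid errors, in its own interval. ∎

**Remark.** Part (b) asserts that some learners sustain high prices, not that all do. In its construction, a rival that is not selling may post below its cost, as the model allows. If $c_2=c_3$, this can be avoided (Appendix A.2).

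### 2.2 Duopoly

The preceding construction keeps a second rival one step above the rival that sells. This stops the seller from gaining by a higher price. In a duopoly only the leader's price constrains the rival, so high prices are harder to sustain.

Write $\varrho(u)=\rho_2(\psi(u))$. For $V(c_2)<v\le V^*$, define
$$H(v)=\max_{0<r\le v}\ r\int_r^v\varrho(u)\,\frac{du}{u}.$$
The maximizer $r(v)$ is unique by Lemma A.5. Set
$$I=\int_{V(c_2)}^{V^*}\frac{r(v)}{v^2}\,dv .$$

**Theorem 2.3.** *Let $n=2$ and let $f$ be any non-increasing demand function.*

*(a) If $I<1-2\eta$, then every equilibrium has $Z\le c_2$ with probability one and $U_2=0$.*

*(b) Suppose $I\ge1+3\kappa$, where $0<\kappa\le1$ and $\varepsilon\le\kappa^3/10$. Then there is an equilibrium in which nobody posts below cost and $U_1,U_2\ge\kappa\gamma V^*$. With probability at least $\kappa\gamma/e$, its transaction price maximizes $\pi_1$ on $\mathcal P\setminus\{1\}$.*

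*(c) We always have $I\le L$. If $L\ge1$, then $I\ge1+(L-2)/e$.*

In other words, the duopoly threshold is $I=1$. On fine grids, one no-swap-regret leader is enough when $L<1$ and is not enough when $L>2$, for every demand function.

*Proof Sketch.* Up to grid errors, $H(V(x))$ is the most the rival can earn while $x$ remains a best response for the leader. If the rival's best fixed price earns $R$, then $\Pr[x_1\ge p]$ is at most about $R/\pi_2(p)$. Integrating $H$ against this tail bounds the rival's utility by about $IR$. Both bounds can be attained together, and no external regret requires a utility of at least $R$. ∎

**Corollary 2.4.** *Let $n=2$ and $f\equiv1$. Fix the costs and put $g=(c_2-c_1)/(1-c_1)$. Let $g_*\approx0.1998$ be the solution of*
$$\int_{g_*}^1\frac{e^z}{z}\,dz=e .$$
*On all sufficiently fine grids containing the costs, the following hold.*

- *If $g>g_*$, every equilibrium has $Z\le c_2$ with probability one.*
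- *If $g<g_*$, some equilibrium gives both players utility bounded below by a positive constant independent of $k$.*

### 2.3 Positive regret and the choice of firm

After finitely many rounds, learners still have some regret. The competitive conclusion is stable under it.

**Theorem 2.5.** *Let $0<\kappa\le1$ and $C=(3n/\kappa)^{2n}$. Suppose that $\Lambda\le-n\eta-\kappa$, or that $n=2$ and $I\le1-2\eta-\kappa$. Then every $\xi$-equilibrium satisfies*
$$\pi_2(q)\Pr[Z\ge q]\le C\xi\qquad\text{for all }q\in\mathcal P .$$
*If $0<C\xi\le1$, it follows that $\mathbb E[\pi_2(Z)^+]\le C\xi\big(1+\ln\frac1{C\xi}\big)$.*

Under constant demand, the expected excess of the price over $c_2$ is thus $O(\xi\ln(1/\xi))$. Agrawal (2026, Theorem 5) finds this same order, and shows it is tight on fine grids, for two unequal bidders who both have swap regret $\xi$.

We finally ask whether the guarantee could be imposed on the rivals instead.

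**Theorem 2.6.** *Suppose $c_3\ge c_2+2h$, $f(c_2+h)>0$ and $h\le V(c_2)/4$. Let $x$ maximize $\pi_2$ over the prices strictly between $c_2$ and $c_3$. There is a distribution with the following properties:*

- *The leader has no profitable constant deviation, and no rival has any profitable deviation map.*
- *Player 2 serves the whole market at price $x$ with probability at least $\gamma/16$.*
- *The leader earns at least $\gamma V^*/8$.*

In other words, there is no threshold when the roles are reversed.

## 3 Examples

All statements in this section concern sufficiently fine grids.

**Identical rivals.** If $n\ge3$ and $c_2=\dots=c_n$, then $\Lambda$ has the sign of $L-(n-1)$. Under constant demand $L=\ln(1/g)$, so the critical gaps are as follows.

| Number of firms | 2 | 3 | 4 | general $n\ge3$ |
|---|---|---|---|---|
| Critical value of $g$ | $0.1998$ | $0.1353$ | $0.0498$ | $e^{1-n}$ |

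**Linear demand.** Let $f(p)=1-p$, $c_1=0$ and $c_2\le1/2$. Then $V(c_2)/V^*$ tends to $4c_2(1-c_2)$. One no-swap-regret leader is therefore enough once $c_2>\frac12\big(1-\sqrt{1-1/e}\big)\approx0.1025$, whatever the number and costs of the other rivals.

**Entry.** Let $f\equiv1$, $c_1=0$ and $c_2=1/4$. By Corollary 2.4, no duopoly equilibrium has a sale above $1/4$. After a third firm enters,
$$\Lambda=\max\{\ln(4c_3)-1,\ \ln4-2\}.$$
If $c_3<e/4\approx0.68$, the market stays competitive. If $c_3>e/4$, Theorem 2.2(b) gives an equilibrium with top price $c_3-h$, in which the entrant never sells. The entrant's below-cost quotes remove the regret that player 2 would otherwise have.

## 4 Conclusion

A single no-swap-regret cost leader restores the Bertrand bound on prices once its advantage passes an explicit threshold. Our results locate the threshold for every demand function, apart from a window that shrinks to zero as the grid is refined.

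Two questions remain. What is the threshold when $n\ge3$, $c_2<c_3$ and posting below cost is forbidden? Does a similar threshold exist when costs are private?

## References

- Agrawal, S. (2026). Square-root revenue loss of approximate correlated equilibria in first-price auctions. arXiv:2612.32572.
- Arunachaleswaran, E. R., Collina, N., Kannan, S., Roth, A., and Ziani, J. (2025). Algorithmic collusion without threats. *ITCS*.
- Bergemann, D., Brooks, B., and Morris, S. (2015). The limits of price discrimination. *American Economic Review* 105(3).
- Brown, W., Schneider, J., and Vodrahalli, K. (2023). Is learning in games good for the learners? *NeurIPS*.
- Chemla, M. (2026). A square-root revenue shortfall in first-price auctions. arXiv:2612.11418.
- Collina, N., Arunachaleswaran, E. R., and Jagadeesan, M. (2025). Breaking algorithmic collusion in human-AI ecosystems. arXiv:2511.21935.
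- Feldman, M., Lucier, B., and Nisan, N. (2016). Correlated and coarse equilibria of single-item auctions. *WINE*.
- Hartline, J. D., Long, S., and Zhang, C. (2024). Regulation of algorithmic collusion. arXiv:2401.15794.
- Ipsen, A. B., and Skoulakis, S. (2026). Revenue guarantees of no-swap-regret dynamics in first price auctions. *ICML*.
- Jann, O., and Schottmüller, C. (2015). Correlated equilibria in homogeneous good Bertrand competition. *Journal of Mathematical Economics* 57.
- Maiti, A., Liu, J., Jamieson, K., and Ratliff, L. J. (2026). Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620.
- Nadav, U., and Piliouras, G. (2010). No regret learning in oligopolies: Cournot vs. Bertrand. *SAGT*.

## A Omitted proofs

### A.1 Technical lemmas

**Lemma A.1.**

1. *If $p-h$ and $p=c_i+dh$ are prices and $d\ge1$, then $\pi_i(p-h)\ge(1-1/d)\pi_i(p)$.*
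2. *If $p>c_2$, then $V(p)\le(1+\varepsilon)V(p-h)$. Hence $\{v:\psi(v)=p\}$ has $dv/v$-measure at most $\varepsilon$, and $v\le\pi_1(\psi(v))\le(1+\varepsilon)v$ for $V(c_2)<v\le V^*$.*
3. *If $j\ge2$ and $V(c_j)<v\le V^*$, then $\rho_j(\psi(v))\ge1-V(c_j)/v$.*
4. *$V(c_2)\ge\gamma V^*$.*

*Proof.* Item 1 follows from $f(p-h)\ge f(p)$.

For item 2, the same inequality and $p-h-c_1\ge\gamma$ give $\pi_1(p)\le(1+\varepsilon)\pi_1(p-h)$. The consequences follow because $\{v:\psi(v)=p\}=(V(p-h),V(p)]$.

For item 3, the price $p=\psi(v)$ exceeds $c_j$, and
$$1-\rho_j(p)=\frac{(c_j-c_1)f(p)}{\pi_1(p)}\le\frac{\pi_1(c_j)}{v}.$$

For item 4, every $p>c_2$ has $\pi_1(p)\le f(c_2)=\pi_1(c_2)/\gamma$. ∎

The next lemma limits what the leader concedes.

**Lemma A.2.** *Consider a distribution under which no deviation map gains the leader more than $\xi$. Let $\rho:\mathcal P\to[0,\infty)$ be non-decreasing and zero on prices at most $c_2$. Then*
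$$\mathbb E\big[\rho(Z)(\pi_1(Z)-u_1)\big]\le\int_{\max\{U_1,V(c_2)\}}^{V^*}\rho(\psi(v))\Pr[Z\ge\psi(v)]\,dv+\xi\rho(1).$$
*If $\xi=0$ and the top price $t$ exceeds $c_2$, then $\pi_1(t)=V(t)>0$.*

*Proof.* Fix a price $b$ with $c_2\le b<1$. Consider the map that replaces every price above $b$ by $\psi(V(b))\le b$.

On the event $x_1>b$, the new utility is non-negative, and it equals $V(b)$ when $Z>b$. On the same event, the old utility vanishes unless $Z>b$. Therefore
$$\mathbb E[u_1\mathbf 1\{Z>b\}]\ge V(b)\Pr[Z>b]-\xi. \tag{1}$$
With $\xi=0$ and $b=t-h$, this gives $\pi_1(t)\ge V(t-h)>0$, which proves the last claim.

Let $N(b)=\mathbb E[(\pi_1(Z)-u_1)\mathbf 1\{Z>b\}]$. By (1),
$$N(b)\le\mathbb E[(V(Z)-V(b))^+]+\xi .$$
Since $V(Z)\ge u_1$ always, we also have
$$N(b)\le\mathbb E[V(Z)]-U_1\le\mathbb E[(V(Z)-U_1)^+].$$
Combining the two bounds,
$$N(b)\le\int_{\max\{U_1,V(b)\}}^{V^*}\Pr[Z\ge\psi(v)]\,dv+\xi .$$

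Multiply by $\rho(b+h)-\rho(b)\ge0$ and sum over $b$. On the left, the weights with $b<Z$ add up to $\rho(Z)$. On the right, $V(b)<v$ is equivalent to $b<\psi(v)$, so the weights at level $v$ add up to $\rho(\psi(v))$. ∎

For a rival $j$, let $R_j=\max_q\mathbb E[u_j(q,x_{-j})]\ge0$ be the utility of its best fixed price. In a $\xi$-equilibrium, $U_j\ge R_j-\xi$.

**Lemma A.3.** *Let $Y$ be a random price with $Y\le\min_{i\ne j}x_i$. Then*
$$\pi_j(q)\Pr[Y\ge q]\le nR_j\qquad\text{for all }q. \tag{2}$$
*Moreover, there is a function $\theta_j\ge0$ on $(V(c_2),V^*]$ with $\int\theta_j(v)\,dv/v\le\eta$ such that*
$$\rho_j(\psi(v))\Pr[Y\ge\psi(v)]\le R_j\,\frac{1+\theta_j(v)}{v}.$$

*Proof.* Posting $q>c_j$ wins a share of at least $1/n$ whenever $Y\ge q$. This proves (2), which is trivial for $q\le c_j$.

Write $p=\psi(v)=c_j+dh$. If $d\le0$, take $\theta_j(v)=0$. Otherwise $\rho_j(p)\le\pi_j(p)/v$, and there are two cases.

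- If $d=1$, use (2) and take $\theta_j(v)=n-1$.
- If $d\ge2$, posting $p-h$ earns at least $(1-1/d)\pi_j(p)\Pr[Y\ge p]$. Take $\theta_j(v)=1/(d-1)$.

By Lemma A.1(2), the integral is at most $\varepsilon\big(n-1+\sum_{d=2}^k\frac1{d-1}\big)\le\eta$. ∎

We now combine the two lemmas. In a $\xi$-equilibrium, let $J$ be a non-empty set of rivals with $R_J:=\min_{j\in J}R_j>0$. Put
$$\rho=\max_{j\in J}\frac{\rho_j}{R_j},\qquad\Gamma_J(v)=\rho(\psi(v))\Pr[Z\ge\psi(v)].$$
The rivals' market shares add up to one minus the leader's share. Hence $\sum_{j\in J}u_j/R_j\le\rho(Z)(\pi_1(Z)-u_1)$ at every price profile, and Lemma A.2 gives
$$\sum_{j\in J}\frac{U_j}{R_j}\le\int_{\max\{U_1,V(c_2)\}}^{V^*}\Gamma_J(v)\,dv+\frac{\xi}{R_J}. \tag{3}$$
Lemma A.3 with $Y=Z$ gives $\Gamma_J(v)\le(1+\sum_{j\in J}\theta_j(v))/v$. Therefore
$$\int_a^b\Gamma_J(v)\,dv\le\ln\frac ba+|J|\eta\qquad\text{for }V(c_2)\le a\le b\le V^*. \tag{4}$$

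Both threshold constructions use the following distribution.

**Lemma A.4.** *Let $x$ be a record price with $c_2<x<1$, and let $V(c_2)\le r\le V(x)$. Let $W$ satisfy $\Pr[W>v]=r/v$ for $v\ge r$. Suppose the lowest rival price is*
$$Y=\begin{cases}\psi(W)-h&\text{if }W\le V(x),\\ x+h&\text{otherwise.}\end{cases}$$
*Then $Y\ge c_2$ almost surely, and $x$ is a best response for the leader, with utility $r$.*

*Proof.* Almost surely $W>V(c_2)$, so $Y\ge c_2$. If $W\le V(x)$, then $Y<x$. Posting $x$ therefore earns $V(x)\cdot r/V(x)=r$.

Consider $q\le x$ with $\pi_1(q)>0$. The event $Y\ge q$ implies $W>V(q)$, so $q$ earns at most $\pi_1(q)\,r/V(q)\le r$.

The price $x+h$ at best ties, so it earns at most $(1+\varepsilon)r/2\le r$. All remaining prices earn at most zero. ∎

### A.2 Three or more firms

**Proof of Theorem 2.2(a).** Lemma A.2 gives $\pi_1(t)=V(t)$ and $f(t)>0$. By (2) with $Y=Z$ and $q=t$, every rival $i$ with $c_i<t$ has $U_i\ge R_i>0$.

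Fix $2\le j\le m+1$ and take $J=\{j,\dots,m+1\}$. The function $\Gamma_J$ vanishes for $v\le V(c_j)$ and for $v>V(t)$. Also $U_1\le V(t)$. Thus (3) and (4) give
$$(1-\eta)(m+2-j)\le\ln\frac{V(t)}{\max\{U_1,V(c_j)\}} .$$
This proves $s_{1-\eta}(t)\ge0$. Taking $j=2$ gives the bound on $U_1$. ∎

**Proof of Theorem 2.2(b).** Put $\ell=1+\eta$ and $\lambda=1-e^{-\kappa}$. For $2\le j\le m+2$, define
$$w_j=e^{-\ell(m+2-j)}V(t),\qquad b_j=\psi(w_j).$$
Then $b_2\le\dots\le b_{m+2}=t$. For $j\le m+1$, the hypothesis says $w_j\ge e^\kappa V(c_j)$. Hence $b_j>c_j$, and $\rho_j(b_j)\ge\lambda$ by Lemma A.1(3).

*The leader's price.* Define
$$B_2=\rho_2(b_2),\qquad B_j=B_{j-1}\frac{\rho_j(b_j)}{\rho_{j-1}(b_j)}\quad(3\le j\le m+1),\qquad G=\max_{2\le j\le m+1}\frac{\rho_j}{B_j}.$$
Each $B_j$ is at least $\lambda^m$.

The ratio $\rho_j(q)/\rho_{j-1}(q)=(q-c_j)^+/(q-c_{j-1})$ is non-decreasing for $q>c_{j-1}$. So $\rho_j/B_j\le\rho_{j-1}/B_{j-1}$ at prices up to $b_j$, and the reverse holds from $b_j$ on. Chaining these inequalities shows that $G=\rho_j/B_j$ on $[b_j,b_{j+1}]$.

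The function $G$ is non-decreasing and $G(b_2)=1$. We may therefore choose a random record price $X\in[b_2,t]$ with $\Pr[X\ge q]=1/G(q)$ at every record price $q\in[b_2,t]$. For any other $q\le t$, we have $\Pr[X\ge q]=1/G(q')$, where $q'$ is the next such record price, and $G(q')\ge G(q)$. Consequently, for $2\le j\le m+1$,
$$\rho_j(q)\Pr[X\ge q]\le B_j\ \text{ for all }q,\quad\text{with equality at record prices in }[b_j,b_{j+1}]. \tag{5}$$

*The joint distribution.* Draw $W$ independently of $X$, with $\Pr[W>v]=w_2/v$ for $v\ge w_2$. The leader posts $X$.

- If $W\le V(X)$, the rival $j$ with $w_j<W\le w_{j+1}$ posts $\psi(W)-h$, and all other rivals post $\psi(W)$.
- If $W>V(X)$, all rivals post $X+h$.

The top price is $t$, and
$$\Pr[Z=t]=\Pr[X=t]\,\Pr[W>V(t)]\ge B_{m+1}e^{-\ell m}\ge\delta .$$

*The leader.* By Lemma A.4, each value of $X$ is a best response conditional on being posted. So no deviation map helps, and $U_1=w_2=e^{-\ell m}V(t)$.

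*Rivals with cost at least $t$.* They never sell. Since the leader posts at most $t$, no deviation earns them a positive amount.

*Rivals $j\le m+1$.* Because $n\ge3$, the lowest price among the players other than $j$ is at most $\min\{X,\psi(W)\}$. A fixed price $q\le c_j$ earns at most zero. By independence, Lemma A.1(2) and (5), a fixed price $q>c_j$ earns at most
$$\pi_j(q)\Pr[X\ge q]\Pr[W>V(q-h)]\le\rho_j(q)\Pr[X\ge q]\,\frac{\pi_1(q)\,w_2}{V(q-h)}\le(1+\varepsilon)B_jw_2 .$$

The utility of rival $j$ is
$$U_j=\int_{w_j}^{w_{j+1}}\pi_j(\psi(v)-h)\,\Pr[X\ge\psi(v)]\,\frac{w_2}{v^2}\,dv .$$
Write $\psi(v)=c_j+d(v)h$. Lemma A.1(1) gives $\pi_j(\psi(v)-h)\ge(1-1/d(v))\,\rho_j(\psi(v))\,v$. By the equality in (5) and Lemma A.1(2),
$$U_j\ge B_jw_2\int_{w_j}^{w_{j+1}}\Big(1-\frac1{d(v)}\Big)\frac{dv}v\ge B_jw_2\big(\ell-\varepsilon(1+\ln k)\big)\ge(1+\varepsilon)B_jw_2 .$$
So no fixed price helps, and $U_j\ge\lambda^me^{-\ell m}V(t)\ge\delta V(t)$. ∎

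If $c_2=c_3$, let each rival $j\ge4$ post $1$ whenever it is not selling. Players 1, 2 and 3 still ensure that every rival faces a price at most $\min\{X,\psi(W)\}$. The proof is then unchanged, and nobody posts below cost.

**Proof of Theorem 2.1.** (a) Suppose the top price $t$ exceeds $c_2$, and let $m=m(t)$. Then $t\le c_{m+2}$. The term $j=2$ of $s_{1-\eta}(t)\ge0$ gives $\Lambda\ge-m\eta$, a contradiction. So $Z\le c_2$ almost surely, and every rival has $0\le R_j\le U_j\le0$.

(b) Put $\ell=1+\eta$ and $a_i=\ln V(c_i)-\ell i$ for $2\le i\le n+1$. Then
$$\max_i a_i-a_2\ge\Lambda-(n-1)\eta\ge n\kappa+\eta\ge(n-1)(\kappa+\varepsilon).$$
The running maximum of the $a_i$ makes this gain in $n-1$ steps. So some $i\ge3$ satisfies $a_i-a_j\ge\kappa+\varepsilon$ for all $2\le j<i$.

Since $\Lambda>0$, we have $c_2<1$. Let $t=\psi(V(\min\{c_i,1-h\}))$. This is a record price below $1$, and $\ln V(t)\ge\ln V(c_i)-\varepsilon$ by Lemma A.1(2). Hence
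$$\ln\frac{V(t)}{V(c_j)}\ge\ell(i-j)+\kappa\qquad\text{for }2\le j<i .$$
In particular $V(t)\ge eV(c_2)$, so $t>c_2$. As $t\le c_i$, we have $m(t)+2\le i$, and therefore $s_\ell(t)\ge\kappa$.

Apply Theorem 2.2(b). The utility bounds follow from $V(t)\ge V(c_2)\ge\gamma V^*$. Finally,
$$(t-c_1)f(t)=V(t)\ge e\gamma f(c_2)\ge e\gamma f(t),$$
so $t\ge c_2+(e-1)\gamma$. ∎

### A.3 Duopoly

Set $H=0$ on $[0,V(c_2)]$.

**Lemma A.5.** *For $V(c_2)<v\le V^*$, the maximizer $r(v)$ is unique and satisfies $\max\{V(c_2),v/e\}\le r(v)\le v$. For every random price $X$,*
$$\mathbb E[H(V(X))]=\int_{V(c_2)}^{V^*}\frac{r(v)}{v}\,\varrho(v)\Pr[X\ge\psi(v)]\,dv. \tag{6}$$

*Proof.* The step function $\varrho$ is non-decreasing. It is zero up to $V(c_2)$ and positive afterwards. Let $F(r,v)=r\int_r^v\varrho(u)\,du/u$. Outside finitely many points,
$$\partial_rF=\int_r^v\varrho(u)\,\frac{du}u-\varrho(r).$$
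This derivative is positive for $r<V(c_2)$. On $(V(c_2),v)$ it is strictly decreasing and at least $\varrho(r)(\ln(v/r)-1)$. This proves uniqueness and the bounds.

Since $F(r,v)\le0$ for $r>v$, we have $H(v)\ge F(r,v)$ for all $0<r\le V^*$. For $V(c_2)<v<v'$, it follows that
$$r(v)\int_v^{v'}\varrho(u)\,\frac{du}u\le H(v')-H(v)\le r(v')\int_v^{v'}\varrho(u)\,\frac{du}u .$$
So $r$ is non-decreasing, $H$ is Lipschitz, and $H'(v)=r(v)\varrho(v)/v$ almost everywhere. Also $H(v)\to0$ as $v\downarrow V(c_2)$. Integrating $H'(v)$ against $\Pr[V(X)\ge v]$ gives (6). ∎

**Lemma A.6.** *If $n=2$ and $I\le1-2\eta-\kappa$ with $\kappa>0$, then every $\xi$-equilibrium has $R_2\le3\xi/\kappa$.*

*Proof.* Condition on $x_1=x$. Let $r_x\ge0$ be the leader's best-response utility under this conditional distribution, and put $\xi_x=r_x-\mathbb E[u_1\mid x]$. A deviation map can treat each $x$ separately, so $\mathbb E[\xi_{x_1}]\le\xi$. We claim that
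$$\mathbb E[u_2\mid x]\le(1+\varepsilon)H(V(x))+2\xi_x. \tag{7}$$

For $x\le c_2$, the left side is at most zero. For $x>c_2$, apply Lemma A.2 to the conditional distribution with $\rho=\rho_2$:
$$\mathbb E[u_2\mid x]\le\int_{\max\{r_x-\xi_x,\,V(c_2)\}}^{V^*}\varrho(v)\Pr[Z\ge\psi(v)\mid x]\,dv+\xi_x .$$
The integrand is at most $1$ and vanishes for $v>V(x)$. The levels $v<r_x$ contribute at most $\xi_x$.

For the remaining levels, put $p=\psi(v)$. Posting $\psi(V(p-h))$ earns the leader at least $V(p-h)\Pr[Z\ge p\mid x]$. By Lemma A.1(2), this gives $\Pr[Z\ge p\mid x]\le(1+\varepsilon)r_x/v$. So these levels contribute at most $(1+\varepsilon)H(V(x))$, which proves (7).

Now average (7), and use (6) and Lemma A.3 with $Y=x_1$. Since $r(v)\le v$ and $\varepsilon\le\eta$,
$$R_2-\xi\le U_2\le(1+\varepsilon)(I+\eta)R_2+2\xi\le(1-\kappa)R_2+2\xi .$$
Rearranging proves the lemma. ∎

**Proof of Theorem 2.3.** (a) Lemma A.6 with $\xi=0$ gives $R_2=0$. A top price $t>c_2$ would have $f(t)>0$ by Lemma A.2, and then (2) would give $R_2>0$. So $Z\le c_2$ almost surely, and $U_2=0$.

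(c) The bound $r(v)\le v$ gives $I\le L$. If $L\ge1$, use $r(v)\ge V(c_2)$ for $v\le eV(c_2)$ and $r(v)\ge v/e$ beyond that point. This gives $I\ge(1-1/e)+(L-1)/e$.

(b) By (c), $L\ge1+3\kappa$, so $c_2<1$. Define
$$t=\psi(V(1-h)),\qquad w=e^\kappa V(c_2),\qquad b=\psi(w),\qquad B=\pi_2(b).$$
Since $V(t)\ge e^{-\varepsilon}V^*>w$, we have $c_2<b\le t<1$. Lemma A.1(3) gives $B\ge(1-e^{-\kappa})w\ge\kappa V(c_2)$.

If $q'$ is a record price and $q\le q'$, then $\pi_2(q)\le\rho_2(q')\pi_1(q')$. So there is a random record price $X\in[b,t]$ with $\Pr[X\ge q]=B/\pi_2(q)$ at every record price $q\in[b,t]$. Passing to the next such record price shows that $\pi_2(q)\Pr[X\ge q]\le B$ for all $q$.

The leader posts $X$. Given $X=x$, the rival posts the price $Y$ of Lemma A.4 with $r=r(V(x))$. Nobody posts below cost, the leader has no profitable deviation map, and $U_1\ge V(c_2)$. No fixed price earns the rival more than $B$. It remains to prove $U_2\ge B$.

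For $V(c_2)<u\le V^*$, the quantity $\pi_2(\psi(u)-h)$ is non-negative and at least $(\varrho(u)-\varepsilon)\pi_1(\psi(u))$. It is therefore at least $(\varrho(u)-\varepsilon)u$. With $v=V(x)$ and $r=r(v)$, we get
$$\mathbb E[u_2\mid X=x]\ge r\int_r^v(\varrho(u)-\varepsilon)\,\frac{du}u\ge H(v)-\frac{\varepsilon v}e .$$

Since $v\ge w$, Lemma A.1(3) gives $\varrho(u)\ge1-e^{-\kappa/2}\ge\kappa/3$ for $u\ge ve^{-\kappa/2}$. Hence
$$H(v)\ge F(ve^{-\kappa/2},v)\ge\frac{\kappa^2v}{10},$$
and so $\mathbb E[u_2\mid X=x]\ge(1-4\varepsilon/\kappa^2)H(v)$.

For $w\le v\le V(t)$, we have
$$\varrho(v)\Pr[X\ge\psi(v)]=\frac{B}{\pi_1(\psi(v))}\ge\frac{B}{(1+\varepsilon)v}.$$
The levels outside $[w,V(t)]$ contribute at most $\kappa+\varepsilon$ to $I$. By (6) and $\varepsilon\le\kappa^3/10$,
$$U_2\ge\Big(1-\frac{4\varepsilon}{\kappa^2}\Big)\frac{I-\kappa-\varepsilon}{1+\varepsilon}\,B\ge\frac{(1-0.4\kappa)(1+1.9\kappa)}{1+0.1\kappa}\,B\ge B .$$

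So the distribution is an equilibrium, and the utility bounds follow from Lemma A.1(4). Finally,
$$\Pr[Z=t]=\frac{B}{\pi_2(t)}\cdot\frac{r(V(t))}{V(t)}\ge\frac{\kappa V(c_2)}{eV^*}\ge\frac{\kappa\gamma}e. \qquad ∎$$

**Proof of Corollary 2.4.** Here $V(c_2)=\gamma$ and $V^*=1-c_1$. As $k\to\infty$, $\varrho(u)$ converges uniformly to $1-\gamma/u$ on $[\gamma,1-c_1]$.

The limit of $F(r,v)$ has $r$-derivative $\ln(v/r)+\gamma/v-1$. Its unique maximizer on $[\gamma,v]$ is $ve^{\gamma/v-1}$. By uniform convergence, $r(v)$ tends to this value. Dominated convergence and the substitution $z=\gamma/v$ give
$$I\longrightarrow\int_\gamma^{1-c_1}e^{\gamma/v-1}\,\frac{dv}v=\frac1e\int_g^1\frac{e^z}z\,dz .$$
The limit is strictly decreasing in $g$ and equals $1$ at $g_*$. Theorem 2.3 now gives both claims.

The numerical value of $g_*$ follows from the series
$$\int_g^1\frac{e^z}{z}\,dz=\ln\frac1g+\sum_{i\ge1}\frac{1-g^i}{i\cdot i!}. \qquad ∎$$

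### A.4 Positive regret and the choice of firm

**Proof of Theorem 2.5.** For $2\le j\le n$, put $Q_j=\max_q\pi_j(q)\Pr[Z\ge q]$, and set $Q_{n+1}=0$. These numbers are non-negative and non-increasing in $j$. By (2), $Q_j\le nR_j$ for every rival $j$. We must show $Q_2\le C\xi$.

Under the hypothesis on $I$, Lemma A.6 gives $Q_2\le6\xi/\kappa\le C\xi$.

Now assume $\Lambda\le-n\eta-\kappa$. This implies $L<n$. We claim that
$$Q_{m+1}\le\frac{6n^2}{\kappa^2}(\xi+Q_{m+2})\qquad\text{for }1\le m\le n-1. \tag{8}$$
We may assume $Q_{m+1}>0$. Take $J=\{2,\dots,m+1\}$, so that $R_J\ge Q_{m+1}/n>0$. Split the integral in (3) at $w=e^{\kappa/2}V(c_{m+2})$.

By (4), the levels below $w$ contribute at most
$$\Lambda+m+\frac\kappa2+m\eta\le m-\frac\kappa2 .$$

Levels $v\in(w,V^*]$ exist only if $m\le n-2$. For these, Lemma A.1(3) gives $\pi_{m+2}(\psi(v))\ge\kappa v/3$, and hence $\Gamma_J(v)\le3Q_{m+2}/(\kappa vR_J)$. Since $L<n$, they contribute at most $3nQ_{m+2}/(\kappa R_J)$.

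The left side of (3) is at least $m-m\xi/R_J$. Therefore
$$\frac\kappa2\le\frac{n\xi+3nQ_{m+2}/\kappa}{R_J},$$
which proves (8). Iterating gives $\xi+Q_2\le(7n^2/\kappa^2)^{n-1}\xi\le C\xi$.

For the last claim, fix $u>0$ and consider the lowest price with $\pi_2\ge u$, if there is one. The first claim gives $\Pr[\pi_2(Z)\ge u]\le\min\{1,C\xi/u\}$. Integrate over $0<u\le1$. ∎

**Proof of Theorem 2.6.** As in the proof of Theorem 2.6 of Maiti et al. (2026), we put most of the mass on a low-price profile. Let
$$A=V(c_2),\qquad a=\psi(A),\qquad y=\psi(A/8),\qquad\alpha=\frac A{16V^*}\ge\frac\gamma{16}.$$
If $y=c_1+h$, then $\pi_1(y)\le h\le A/4$. Otherwise $\pi_1(y)\le2\pi_1(y-h)<A/4$. So $A/8\le\pi_1(y)\le A/4$ and $y<a\le c_2$.

Players $j\ge3$ always post $1$. Players 1 and 2 post
$$(x_1,x_2)=\begin{cases}(y,\,y+h)&\text{with probability }1-2\alpha,\\ (a,\,x)&\text{with probability }\alpha,\\ (x+h,\,x)&\text{with probability }\alpha.\end{cases}$$

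*Players $j\ge3$.* They earn zero and always face a price below their cost, so no deviation helps.

*Player 2.* When it posts $y+h$, it earns zero and faces $y<c_2$, so it cannot do better. When it posts $x$, it earns $\pi_2(x)/2$. In that case its alternatives are as follows.

- A price $q\le c_2$ or $q>x+h$ earns at most zero.
- A price $c_2<q\le x$ earns $\pi_2(q)/2\le\pi_2(x)/2$.
- The price $x+h$ earns at most $\pi_2(x+h)/4\le\pi_2(x)/2$.

*The leader.* It earns
$$(1-2\alpha)\pi_1(y)+\alpha A\ge(1+2\alpha)\pi_1(y)\ge\frac A8\ge\frac{\gamma V^*}8 .$$
A fixed price at most $y$ earns at most $\pi_1(y)$. The price $y+h$ earns at most $(\frac12+\alpha)\pi_1(y+h)\le(1+2\alpha)\pi_1(y)$. Any higher price earns at most $2\alpha V^*=A/8$. So no constant deviation helps.

Player 2 serves the whole market at price $x$ with probability $\alpha\ge\gamma/16$, which completes the proof. ∎
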